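# Bianchi's Formula with Uniform Backoff Counters Is Asymptotically Exact at Every Load, for Unlimited Retries and up to Six Window Doublings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi's formula for the 802.11 MAC protocol assumes that every attempt collides with one constant probability, regardless of the past. The known justifications of this decoupling assumption replace the uniform backoff counters of the protocol by geometric ones and, with more than two backoff stages, also require a light load. We remove both restrictions for Bianchi's original model: identical saturated nodes in one cell, unlimited retries, and a window that doubles $m$ times. For $m\le 6$, which covers the standard DCF windows, we prove that the error of the decoupling assumption in stationary regime vanishes as the minimum window grows, uniformly in the number of nodes. The mean field limit is a system of integral equations, and we show that its equilibrium is globally attracting at every load. We also show that the law of the counters matters. Sufficiently concentrated counters with the same means have the same equilibrium, but make it linearly unstable whenever the collision probability exceeds $1-1/e$.

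## I. Introduction

The saturation throughput of a wireless LAN is usually computed from the fixed point equation of Bianchi [1] or its generalization by Kumar *et al.* [2]. The equation rests on the *decoupling assumption*: an attempt collides with a probability that depends neither on time nor on the history of the network. Duffy [7] surveys this method and the mathematical questions it raises.

The rigorous treatments that we know of begin by changing the protocol. A node in 802.11 draws its backoff counter *uniformly* from a window, and these works make the counter *geometric*. The backoff stages then form a Markov chain, whose limit for a large population is an ordinary differential equation (ODE) [3]–[5]. Benaïm and Le Boudec [5] showed that a unique fixed point does not justify decoupling in stationary regime, whereas global stability of the ODE does.

Let $N$ be the number of nodes and $q_k/N$ the attempt probability in stage $k$. Global stability was proved by Sharma *et al.* [3] for two stages, and by Bordenave *et al.* [4] for infinitely many stages with $q_k=2^{-k}q_0$ and $q_0<\ln2$. Cho, Le Boudec and Jiang [6] proved it for any finite number of stages under the mild intensity condition $q_k\le1$. They also found a heterogeneous network that oscillates around its unique fixed point. With minimum window $W$, their condition is roughly $N\le W/2$, which allows about 8 nodes for $W=16$ and 16 nodes for $W=32$.

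These theorems are thus separated from Bianchi's model by two gaps, the load and the law of the counters. We address the following question.

> *Is Bianchi's formula asymptotically correct for the model for which it was written, with uniform counters and any number of nodes?*

The second gap cannot be closed by an insensitivity argument. The fixed point depends only on the mean counters [2], [8], but Section V shows that its stability depends on their law.

We answer the question affirmatively when the window doubles $m\le6$ times. As in [1], nodes are identical and saturated, and retries are unlimited. The three physical layers listed in [1] have $m=4,5,6$. As $W\to\infty$, the collision probability of a typical attempt, conditioned on the entire history of attempts, approaches Bianchi's value *uniformly in $N$*. When $N/W$ has a finite positive limit, the nodes also become independent, with the distribution of stage and counter computed in [1]. There is no conflict with the metastability found by Combes *et al.* [9], whose backoff is unbounded and whose initial attempt probability is fixed.

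The comparison argument of [6] uses the fact that the success rate $qe^{-q}$ increases with the aggregate attempt rate $q$. This fails for $q>1$, and two observations take us past that point. First, conservation of the number of nodes, combined with renewal theory, eliminates the last backoff stage exactly. Second, when $q>1$, a rise in $q$ starts fewer packets but makes more of them collide. The two effects have opposite signs, and with doubling uniform windows their delays have nearly the same law, so they largely cancel.

Section II introduces the model and its mean field equations. Section III proves global attraction, and Section IV deduces the result for the finite network. Section V gives the counterexample, and Section VI concludes.

## II. Mean Field Technique for Uniform Counters

### A. The Backoff Process

There are $N\ge2$ nodes and stages $0,\dots,m$, where $m\geq1$. Stage $k$ has window $W_k=2^kW$. Time is slotted, and each node obeys three rules.

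1. If it attempts alone in a slot, it moves to stage $0$.
2. If it attempts in stage $k$ and another node also attempts, it moves to stage $k^+:=\min(k+1,m)$.
3. After an attempt in slot $n$ that leads to stage $k$, it draws $D$ uniformly from $\{1,\dots,W_k\}$ and next attempts in slot $n+D$.

The stages and residual counters form a finite Markov chain. If all draws equal $1$ for long enough, every node ends up in stage $m$ and attempts in every slot. This state is reachable from all states, so the stationary law is unique, and hence exchangeable.

### B. Relation to the 802.11 Standard

This is the model of [1] *before* decoupling is assumed. It describes a single cell with saturated nodes and an error-free channel, and it counts a busy period as one slot. Unlike the standard and the model of [6], it never discards a packet.

### C. Bianchi's Formula

Decoupling gives the following equations for the attempt probability $\tau$ and the collision probability $\gamma^{\rm B}$:

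$$
\tau=\frac{2}{1+W+\gamma^{\rm B}W\sum_{k<m}(2\gamma^{\rm B})^k},\qquad \gamma^{\rm B}=1-(1-\tau)^{N-1}. \tag{1}
$$

They have a unique solution [1].

### D. The Mean Field Integral Equations

Take $W_m$ slots as the unit of time, and let $\rho\in(0,\infty)$ be the limit of $N/W_m$, which we call the *load*. Put

$$
w_k=2^{k-m},\qquad f_k=\frac{1_{[0,w_k]}}{w_k},\qquad \bar F_k(t)=\Big(1-\frac t{w_k}\Big)1_{[0,w_k]}(t),
$$

$$
\gamma(x)=1-e^{-x},\qquad \sigma(x)=xe^{-x}.
$$

Let $y_k(t)$ be the rate per slot of attempts in stage $k$, and let $q=\sum_ky_k$. The rates of entry into the stages are $u=\Phi(y)$, defined by

$$
u_0=\sigma(q),\qquad u_k=\gamma(q)y_{k-1}\ \ (0<k<m),\qquad u_m=\gamma(q)(y_{m-1}+y_m).
$$

The map $\Phi$ is Lipschitz on $[0,\infty)^{m+1}$. The mean field equations, derived in Section IV, are

$$
y_k=f_k*u_k\quad(0\le k\le m),\qquad \sum_{k=0}^m\bar F_k*u_k=\rho, \tag{MF}
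$$

where $*$ denotes convolution. The last equation counts the nodes.

An *entire solution* is a continuous nonnegative $y$ that satisfies (MF) on all of $\mathbb R$. Since $1_{[0,w_k]}(t)\le2\bar F_k(t)+2\bar F_k(t-w_k/2)$, every entire solution obeys

$$
y_k\le4\rho/w_k. \tag{2}
$$

### E. Equilibrium Points

For $x\ge0$, put

$$
z_k(x)=\sigma(x)\gamma(x)^k\quad(k<m),\qquad z_m(x)=x\gamma(x)^m .
$$

These numbers sum to $x$. The constant solutions of (MF) are the vectors $z(x)$ for which

$$
M(x):=\frac12\sum_kw_kz_k(x)=\frac{x}{2^{m+1}}\Big(1+\gamma(x)\sum_{k<m}(2\gamma(x))^k\Big)=\rho. \tag{3}
$$

The function $M$ increases strictly from $0$ to $\infty$, so (3) has exactly one root $q^*$. We write $y^*=z(q^*)$ and $\gamma^*=\gamma(q^*)$.

If $W\to\infty$ and $N/W_m\to\rho$, then $N\tau$ in (1) is bounded and its limit points satisfy (3). Hence $\gamma^{\rm B}\to\gamma^*$.

## III. Global Attraction at Every Load

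Fix an entire solution, and put $a=\inf_tq(t)$ and $b=\sup_tq(t)$. Both are finite by (2). Our aim is to prove that the solution is constant.

### A. The Monotone Case

The first lemma adapts the lower comparison in [6, Theorem 1] to integral equations.

**Lemma 1 (Comparison).** *If $\sigma(a)\le\sigma(b)$, then $y\equiv y^*$.*

*Proof.* Write $z=z(a)$. Since $\sigma$ is unimodal, $u_0\ge\sigma(a)=z_0$. By induction, $u_k\geq z_k$ and $y_k\ge z_k$ for $k<m$. Moreover,

$$
\inf y_m\ge\inf u_m\ge\gamma(a)(z_{m-1}+\inf y_m),
$$

which gives $y_m\geq z_m$ and $u_m\ge z_m$. As $\bar F_k\le f_k$, for every $t$ we have

$$
0\le\rho-M(a)=\sum_k\bar F_k*(u_k-z_k)(t)\le\sum_kf_k*(u_k-z_k)(t)=q(t)-a.
$$

The infimum of the right-hand side is $0$. Thus $M(a)=\rho$, and each continuous nonnegative function $u_k-z_k$ vanishes. ∎

### B. Eliminating the Last Stage

**Lemma 2 (Renewal Representation).** *There are integrable functions $\psi_k$ such that*

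$$
q=2\rho+\sum_{k<m}\psi_k*u_k. \tag{4}
$$

*With $w=w_k$, the positive part of $\psi_k$ satisfies $\psi_k^+\ge(1-w)f_k$ almost everywhere, and*

$$
\|\psi_k\|_1\le1-w+2\Big(1-\frac{1-e^{-w}}w\Big)(e-e^w)+0.43\,w. \tag{5}
$$

The proof is in Appendix A. For $m\le6$, we define $c_k$ and $c_k'$ as functions of $w_k$ by the following table. Here $c_k$ bounds the right-hand side of (5), and $c_k'\ge c_k-\frac34(1-w_k)$.

| $w_k$ | 1/64 | 1/32 | 1/16 | 1/8 | 1/4 | 1/2 |
|---|---|---|---|---|---|---|
| $c_k$ | 1.02 | 1.04 | 1.07 | 1.12 | 1.19 | 1.18 |
| $c'_k$ | 0.29 | 0.32 | 0.37 | 0.47 | 0.63 | 0.81 |

### C. Cancellation between Successes and Collisions

Suppose now that $\sigma(a)>\sigma(b)$, so that $b>\max(a,1)$. Define

$$
g=\gamma(a),\qquad s=\sigma(\max(a,1)),
$$

$$
\beta(\theta)=(\theta-1)^+e^{-\theta},\qquad\pi_k(\theta)=\frac{d}{d\theta}\gamma(\theta)^k,\qquad \nu_k=g^k\beta,\qquad\mu_k=s\,\pi_k.
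$$

The function $\nu_k$ measures the negative feedback through successes, and $\mu_k$ the positive feedback through collisions. For $x\in[a,b]$,

$$
\sigma(b)\le\sigma(x)\le s-\int_a^x\beta, \tag{6}
$$

with equality at $x=b$. Induction on $k<m$ gives

$$
\sigma(b)g^k\le u_k\le\bar u_k:=s\gamma(b)^k .
$$

The difference between these two bounds is $g^k(s-\sigma(b))+s(\gamma(b)^k-g^k)$. Hence

$$
0\le\bar u_k-u_k(t)\le\int_a^b(\nu_k+\mu_k). \tag{7}
$$

Attaining $\bar u_k$ would require $q$ to be small when a packet starts and large at each of its collisions. The next lemma shows that uniform counters prevent this.

**Lemma 3 (Overlap of Delays).** *If $\sigma(a)>\sigma(b)$, then for all $k<m$ and all $t$,*

$$
\bar u_k-y_k(t)\ge\frac34\int_a^b\min(\nu_k,\mu_k).
$$

*Proof.* The case $k=0$ follows from $\mu_0=0$. Let $k\ge1$. Take independent $X_j$ uniform on $[0,w_j]$, and put $T_j=X_j+\dots+X_k$. Iterating (MF) gives

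$$
y_k(t)=\mathsf E\big[\sigma(q(t-T_0))\,\Pi\big],\qquad\Pi=\prod_{j=1}^k\gamma(q(t-T_j)).
$$

We have $\Pi\ge g^k$. By the inequality of arithmetic and geometric means, $\Pi\le\frac1k\sum_{j=1}^k\gamma(q(t-T_j))^k$. Now write

$$
\bar u_k-\sigma\Pi=(s-\sigma)\Pi+s(\gamma(b)^k-\Pi).
$$

With $J$ independent and uniform on $\{1,\dots,k\}$, inequality (6) yields

$$
\bar u_k-y_k(t)\ge\mathsf E\int_a^{q(t-T_0)}\nu_k+\mathsf E\int_{q(t-T_J)}^b\mu_k. \tag{8}
$$

For $1\le j\le k$, the variable $T_j$ has the independent summand $X_k$. Shifting $T_j$ by $r\geq0$ therefore changes its law by at most $r/w_k$ in total variation. Since $T_0=T_j+X_0+\dots+X_{j-1}$,

$$
d_{\rm TV}(T_0,T_J)\le\frac1k\sum_{j=1}^k\frac{2^j-1}{2^{k+1}}=\frac{2^{k+1}-2-k}{k\,2^{k+1}}\le\frac14.
$$

Indeed, the fraction equals $1/4,\ 1/4,\ 11/48$ for $k=1,2,3$, and is always below $1/k$.

The right-hand side of (8) depends only on the two marginal laws. We may thus couple them so that $T_0=T_J$ with probability at least $3/4$. On that event, the two integrals add up to at least $\int_a^b\min(\nu_k,\mu_k)$. Off that event, they are nonnegative. ∎

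### D. Main Result

The preceding estimates combine into the *gain*

$$
\Lambda(\theta;g,s)=\sum_{k<m}\Big[c_k\max\big(\nu_k(\theta),\mu_k(\theta)\big)+c_k'\min\big(\nu_k(\theta),\mu_k(\theta)\big)\Big]. \tag{9}
$$

The load does not appear in this expression.

**Lemma 4 (Gain below One).** *Let $m\le6$, $a\ge0$, $g=\gamma(a)$ and $s=\sigma(\max(a,1))$. Then $\Lambda(\theta;g,s)<1$ for all $\theta\ge0$.*

The proof is in Appendix B.

**Theorem 1 (Global Attraction).** *Let $1\le m\le6$ and $\rho>0$. The only entire solution of (MF) is $y\equiv y^*$. Moreover, every continuous nonnegative $y$ on $[-1,\infty)$ that satisfies (MF) for $t\ge0$ converges to $y^*$, uniformly over all such solutions.*

*Proof.* By Lemma 1, the first claim follows if we exclude $\sigma(a)>\sigma(b)$. Suppose that this inequality holds, and put $d_k=\bar u_k-u_k$. By (4) and (7), for any $t$ and $t'$,

$$
\begin{aligned}
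q(t)-q(t')&=\sum_{k<m}\big[\psi_k*d_k(t')-\psi_k*d_k(t)\big]\\
&\le\sum_{k<m}\big[\psi_k^+*d_k(t')+\psi_k^-*d_k(t)-\psi_k^+*d_k(t)\big]\\
&\le\sum_{k<m}\Big[c_k\int_a^b(\nu_k+\mu_k)-\psi_k^+*d_k(t)\Big].
\end{aligned}
$$

Lemmas 2 and 3 give

$$
\psi_k^+*d_k(t)\ge(1-w_k)(\bar u_k-y_k(t))\ge\frac34(1-w_k)\int_a^b\min(\nu_k,\mu_k).
$$

Taking the supremum over $t,t'$ and applying Lemma 4, we obtain the contradiction

$$
b-a\le\int_a^b\Lambda(\theta;g,s)\,d\theta<b-a.
$$

For the second claim, (2) holds for $t\ge1/2$. Since $y_k'(t)=(u_k(t)-u_k(t-w_k))/w_k$, all solutions share a Lipschitz constant on $[2,\infty)$. Take any solutions $y^{(l)}$ and times $t_l\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $y^{(l)}(t_l+\cdot)$ converges locally uniformly. Its limit is an entire solution, and so equals $y^*$. ∎

## IV. Asymptotic Validation of Decoupling

Consider the stationary network, indexed by $n\in\mathbb Z$. Let $A(n)$ be the number of attempts in slot $n$. Let $\mathcal H_n$ record which nodes attempted in each slot before $n$; it determines the stages.

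All values of the pending counters that are compatible with $\mathcal H_n$ are equally likely. Given $\mathcal H_n$, the nodes therefore attempt independently in slot $n$. A node $i$ in stage $k$ whose last attempt was $j$ slots earlier attempts with probability

$$
h_i(n)=\frac1{W_k-j+1}.
$$

If it does, it collides with probability

$$
\Gamma_i(n)=1-\prod_{l\ne i}(1-h_l(n)).
$$

We omit $n$ where stationarity permits. The long-run fraction of attempts that collide is

$$
\gamma_{N,W}=\frac{\mathsf E\sum_ih_i\Gamma_i}{\mathsf EA}.
$$

The decoupling assumption says that $\Gamma_i\equiv\gamma^{\rm B}$. Its mean error per attempt is

$$
\mathcal E(N,W)=\frac{\mathsf E\sum_ih_i\,|\Gamma_i-\gamma^{\rm B}|}{\mathsf EA}\ \ge\ |\gamma_{N,W}-\gamma^{\rm B}|.
$$

**Theorem 2 (Decoupling).** *Consider the stationary network of Section II-A, with $1\le m\le6$.*

*(a) We have*

$$
\lim_{W\to\infty}\ \sup_{N\ge2}\ \mathcal E(N,W)=0.
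$$

*(b) Let $W\to\infty$ and $N/W_m\to\rho\in(0,\infty)$. The numbers of attempts in any fixed number of consecutive slots converge in law to independent Poisson variables of mean $q^*$. The pairs (stage, residual counter$/W_m$) of any fixed number of nodes converge in law to independent pairs with density $(k,x)\mapsto y_k^*\bar F_k(x)/\rho$.*

*Proof.* Put $\rho_W=N/W_m$ and $\delta=(1+\ln W)/W$. Constants $C$ depend only on $m$. Let $U_k(n)$ be the number of draws made in slot $n$ from the window of stage $k$. Define

$$
Y_k(n)=\frac1{W_k}\sum_{j=1}^{W_k}U_k(n-j),\qquad H_k(n)=\sum_{i\text{ in stage }k}h_i(n),\qquad H=\sum_kH_k,
$$

and write $Y=(Y_0,\dots,Y_m)$.

*Step 1: moment bounds.* Each draw is at most $W_m$, and exceeds $W/2$ with conditional probability at least $1/2$. The number of attempts of one node in $W_m$ slots is thus at least one and has second moment at most $C$. By stationarity and Minkowski's inequality,

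$$
\rho_W\le\mathsf EA\le C\rho_W,\qquad\mathsf EY_k^2\le C\rho_W^2. \tag{10}
$$

Consider the sum of a function $\varphi(j,D)$ over the stage-$k$ draws $D$ made in the slots $n-j$, for $1\le j\le W_k$. Each draw is uniform given all earlier draws, so the centered terms are martingale differences. The sum therefore differs from $\sum_jU_k(n-j)\,\mathsf E\varphi(j,D)$ by an error whose mean square is at most

$$
C\rho_W\sum_j\mathsf E\varphi(j,D)^2. \tag{11}
$$

Take $\varphi=1_{\{D\ge j\}}/(W_k-j+1)$. The sum is then $H_k$, while $\mathsf E\varphi=1/W_k$ and $\mathsf E\varphi^2=1/(W_k(W_k-j+1))$. This gives

$$
\mathsf E(H_k-Y_k)^2\le C\rho_W\delta,\qquad\mathsf E\sum_ih_i^2\le C\rho_W\delta,\qquad\mathsf EH^2\le C\rho_W(\rho_W+\delta). \tag{12}
$$

Next let $Z_k(n,r)$ count the stage-$k$ nodes whose next attempt is in slot $n+r$ or later. Taking $\varphi=1_{\{D\ge j+r\}}/W_m$ in (11) gives

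$$
\mathsf E\Big[\frac{Z_k(n,r)}{W_m}-\frac1{W_m}\sum_{j\ge1}U_k(n-j)\,\bar F_k\Big(\frac{j+r-1}{W_m}\Big)\Big]^2\le\frac{C\rho_W}W. \tag{13}
$$

*Step 2: the mean field limit.* Assume $\rho_W\to\rho\in(0,\infty)$. Since $|1-h-e^{-h}|\le h^2$,

$$
|\Gamma_i-\gamma(H)|\le\min\Big(1,\ h_i+\sum_lh_l^2\Big).
$$

By (12) and the Cauchy–Schwarz inequality,

$$
\mathsf E\sum_ih_i|\Gamma_i-\gamma(H)|\le\mathsf E\sum_ih_i^2+\Big(\mathsf EH^2\cdot\mathsf E\sum_ih_i^2\Big)^{1/2}\to0. \tag{14}
$$

The conditional mean $\mathsf E[U_k(n)\mid\mathcal H_n]$ is a sum of terms $h_i\Gamma_i$ or $h_i(1-\Gamma_i)$. Replacing $\Gamma_i$ by $\gamma(H)$ turns it into $\Phi_k(H_0,\dots,H_m)$. By (12), (14) and the Lipschitz property of $\Phi$, it differs from $\Phi_k(Y(n))$ by $o(1)$ in $L^1$.

The variables $U_k(n)-\mathsf E[U_k(n)\mid\mathcal H_n]$ are martingale differences. Their variance is at most $\mathsf EA^2\le\mathsf E(H+H^2)$, which is bounded. Hence, uniformly over deterministic weights $|\alpha_j|\le1$,

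$$
\mathsf E\Big|\frac1{W_m}\sum_{j=1}^{W_m}\alpha_j\big[U_k(n-j)-\Phi_k(Y(n-j))\big]\Big|\to0. \tag{15}
$$

Put $u^W(t)=\Phi(Y(\lfloor W_mt\rfloor))$ and $y_k^W=f_k*u_k^W$. By (10), $y^W(t)$ and its derivative have uniformly bounded second moments. Bounded sets of $H^1$ on a compact interval are relatively compact in the uniform norm. The laws of $y^W$ are therefore tight for locally uniform convergence on $\mathbb R$.

From (15) and the bound on the derivative,

$$
\sup_t\mathsf E\big|y^W(t)-Y(\lfloor W_mt\rfloor)\big|\to0 ,
$$

and consequently $\sup_t\mathsf E|u^W(t)-\Phi(y^W(t))|\to0$. Combining this with (13), (15) and $\sum_kZ_k(n,0)=N$, we obtain, for each $t$,

$$
y_k^W(t)-f_k*\Phi_k(y^W)(t)\to0,\qquad\sum_k\bar F_k*\Phi_k(y^W)(t)\to\rho
$$

in $L^1$. Every weak limit of $y^W$ thus satisfies (MF) almost surely at all rational times, and by continuity at all times. By Theorem 1, it equals $y^*$. Using the second moment bounds, we conclude that

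$$
Y(n)\to y^*\quad\text{and}\quad H(n)\to q^*\quad\text{in }L^1. \tag{16}
$$

*Step 3: proof of (b).* Le Cam's inequality [11] says that the conditional law of $A(n)$ given $\mathcal H_n$ is within $\sum_ih_i^2$ of the Poisson law of mean $H(n)$ in total variation. The first claim follows from (12) and (16) by successive conditioning.

By (13), (15) and (16), for each $x\geq 0$,

$$
\frac{Z_k(n,\lfloor xW_m\rfloor)}N\to\frac{y_k^*}\rho\int_x^\infty\bar F_k
$$

in probability. The empirical law of the nodes therefore converges to the stated deterministic law. For exchangeable variables, this is equivalent to convergence of every finite marginal to the product law [10, Proposition 2.2].

*Step 4: proof of (a).* It suffices to treat sequences with $W\to\infty$ and $\rho_W\to\rho\in[0,\infty]$.

If $0<\rho<\infty$, then $\mathcal E\to0$ by (10), (12), (14), (16) and $\gamma^{\rm B}\to\gamma^*$.

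If $\rho=0$, use $\Gamma_i\le H$ and $\gamma^{\rm B}\le N\tau$ to get

$$
\mathcal E\le\frac{\mathsf EH^2}{\mathsf EA}+N\tau\le C(\rho_W+\delta)\to0.
$$

If $\rho=\infty$, note that a slot carries at most one success and that $\tau\ge1/W_m$. Then

$$
\mathcal E\le(1-\gamma_{N,W})+(1-\gamma^{\rm B})\le\frac1{\rho_W}+e^{-(N-1)/W_m}\to0.\qquad∎
$$

**Remark 1.** For fixed frame durations, the saturation throughput is a continuous function of $\mathsf P(A=0)$ and $\mathsf P(A=1)$. Under the assumptions of part (b), the throughput formula of [1] is therefore asymptotically exact as well.

## V. A Counterexample to Insensitivity

Replace $f_k$ in (MF) by any density on $(0,\infty)$ with mean $w_k/2$, and $\bar F_k$ by its tail function. The equilibrium $y^*$ does not change. By a *growing mode* we mean a nonzero solution of the linearization at $y^*$ that is proportional to $e^{\lambda t}$ with $\operatorname{Re}\lambda>0$.

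**Theorem 3 (Threshold of Insensitivity).** *Let $m\ge1$.*

*(a) If $\gamma^*\le1-1/e$, no such choice of densities has a growing mode.*

*(b) If $\gamma^*>1-1/e$, the uniform densities on $[(1-\epsilon)w_k/2,\ (1+\epsilon)w_k/2]$ have a growing mode for all sufficiently small $\epsilon>0$.*

*Proof.* Let $C_k(\lambda)$ be the Laplace transform of the time from entry into stage $k$ to the next success, when attempts collide independently with probability $\gamma^*$. Then

$$
C_k=\hat f_k\,(1-\gamma^*+\gamma^*C_{k^+}).
$$

With the collision probability held at $\gamma^*$, an extra inflow $e^{\lambda t}$ into stage $k$ produces extra attempts at rate $e^{\lambda t}C_k/(1-\gamma^*)$.

A perturbation $e^{\lambda t}$ of $q$ injects $(1-\gamma^*)(1-q^*)e^{\lambda t}$ into stage $0$. Through the change in the collision probability, it also injects $(1-\gamma^*)y_k^*e^{\lambda t}$ into stage $k^+$, for each $k$. Growing modes thus correspond to the zeros, in $\operatorname{Re}\lambda>0$, of

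$$
\chi(\lambda)=1-(1-q^*)C_0(\lambda)-\sum_ky_k^*C_{k^+}(\lambda).
$$

Such a mode also satisfies the linearized node count, since $\sum_ku_k=\sum_ky_k$ and $\lambda\ne0$.

If $q^*\le1$, then $1-\chi$ is a convex combination of numbers of modulus less than one. This proves (a).

Let $q^*>1$, and first take $\epsilon=0$. Then $\hat f_k=\zeta^{2^k}$ with $\zeta=e^{-\lambda w_0/2}$. As functions of $\zeta$, $C_0$ is odd and the other $C_k$ are even, and all equal $1$ at $\zeta=1$. Hence $\chi=1$ at $\zeta=0$, and $\chi=2(1-q^*)<0$ at $\zeta=-1$. There is a zero with $-1<\zeta<0$, that is, with $\operatorname{Re}\lambda>0$. As $\epsilon\to0$, the analytic functions $\chi$ converge locally uniformly in the right half-plane, so Hurwitz's theorem proves (b). ∎

**Remark 2.** The value $1-1/e$ appears in [6] as a sufficient bound on the collision probability along trajectories. Theorem 3 shows that it is exactly the point beyond which the mean counters no longer rule out a growing mode. A proof for heavier loads must use the law of the counters, as Lemmas 2 and 3 do.

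## VI. Concluding Remarks with a Conjecture

For Bianchi's model with at most six doublings, the decoupling assumption becomes exact as the window grows, with the actual uniform counters and no restriction on the population. The result is asymptotic and gives no numerical error bound at a fixed window such as $W=16$.

The restriction $m\le6$ enters only through the gain estimate of Lemma 4. A finite retry limit is not covered: discarded packets would feed stage $0$ from the last stage, and the bounds of Section III-C would no longer apply. We conjecture that Theorem 1 holds for every $m$ and every retry limit.

## Appendix

### A. Proof of Lemma 2

Let $R=\sum_{n\ge1}f_m^{*n}$ be the renewal density of the uniform law on $[0,1]$. For $t>0$,

$$
R(t)=1_{\{t<1\}}+\int_0^1R(t-r)\,dr,\qquad R*\bar F_m(t)=\min(t,1). \tag{17}
$$

Thus $R$ jumps by $+1$ at $0$ and by $-1$ at $1$, and is locally absolutely continuous elsewhere. Solving $R'(t)=R(t)-R(t-1)$ gives

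$$
R(t)=\begin{cases}e^t,&0<t<1,\\ e^{t-1}(e-t),&1<t\le2,\\ e^{t-2}\big(e^2-et+t(t-2)/2\big),&2\le t\le3.\end{cases}
$$

On $(1,2)$, $R$ increases up to $t=e-1$ and then decreases. Hence

$$
\int_1^2(R')^+=e^{e-2}-e+1<0.333.
$$

On $(2,3)$, with $x=t-2$,

$$
R'=e^x\big(x^2/2-(e-2)x+e^2-3e+1\big).
$$

Its zeros are $x=0.500\ldots$ and $x=0.936\ldots$. To five decimals, the values of $R$ at $t=2$, at these two points, and at $t=3$ are $1.95249$, $2.00872$, $1.99450$ and $1.99579$. So $\int_2^3|R'|<0.072$.

For $t>2$, differentiating and combining the two identities in (17) gives

$$
R'(t)=\int_0^1(2r-1)R'(t-r)\,dr.
$$

Therefore $\int_3^L|R'|\le\frac12\int_2^L|R'|$ for every $L>3$, and $\int_2^\infty|R'|\le0.144$. In particular $R$ has a limit, which equals $2$ by (17). It follows that

$$
\int_1^\infty(R')^+\le0.333+\tfrac12\big(0.144+2-R(2)\big)<0.43. \tag{18}
$$

The distributional derivative $G=\delta_0-\delta_1+R'(t)\,dt$ is a finite signed measure of total mass $2$. By (17), $G*\bar F_m=f_m$. Define

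$$
\psi_k=f_k-G*\bar F_k=f_k-R+R*f_k.
$$

Then $\psi_m=0$. Convolving the node count in (MF) with $G$ and subtracting the result from $q=\sum_kf_k*u_k$ proves (4).

Fix $k<m$ and write $w=w_k\le1/2$. Then $\int\psi_k=1-w$, and

$$
\psi_k(t)=\frac{1-w}w\,e^t\ \text{ on }(0,w),\qquad\psi_k(t)=-\Big(1-\frac{1-e^{-w}}w\Big)e^t\ \text{ on }(w,1).
$$

The first formula gives $\psi_k^+\ge(1-w)f_k$. For $t>1$,

$$
\psi_k(t)=\bar F_k(t-1)-\int_0^1e^r\bar F_k(t-r)\,dr-\int_1^tR'(r)\bar F_k(t-r)\,dr.
$$

For $0\le r\le1$ we have $\bar F_k(t-r)\le\bar F_k(t-1)\bar F_k(1-r)$. The first integral is thus at most $(ew/2)\bar F_k(t-1)\le\bar F_k(t-1)$. By (18), $\int_1^\infty\psi_k^-\le0.43\,w/2$. Inserting these estimates in $\|\psi_k\|_1=\int\psi_k+2\int\psi_k^-$ proves (5). ∎

### B. Proof of Lemma 4

*The range $\theta\le1$.* Here $\beta=0$. With $x=\gamma(\theta)$,

$$
\sum_{k\le5}\pi_k=1+x+x^2+x^3+x^4-5x^5.
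$$

The derivative of this polynomial changes sign once on $(0,\infty)$ and is positive at $x=1-1/e$. The sum is thus at most its value at $\theta=1$, which is below $1.94$. Hence $\Lambda\le1.19\cdot1.94/e<1$.

*Reduction to three values of $(g,s)$.* The $k$th term of (9) equals

$$
\max\big(c_kg^k\beta+c_k's\pi_k,\ \ c_k'g^k\beta+c_ks\pi_k\big). \tag{19}
$$

So $\Lambda$ is nondecreasing and convex in $(g,s)$. The curve $x\mapsto(\gamma(x),\sigma(x))$ is the graph of the concave function $-(1-g)\ln(1-g)$. It lies below its tangents

$$
s=e^{-x}+(x-1)(1-g),\qquad x=1,\ \tfrac32,\ \tfrac52.
$$

Take the two intersections of consecutive tangents and the point of the last tangent at $g=1$. Rounding their coordinates up gives

$$
v_1=(0.711,\,0.368),\qquad v_2=(0.859,\,0.294),\qquad v_3=(1,\,0.083).
$$

Every admissible $(g,s)$ is coordinatewise below a convex combination of these points. It therefore suffices to treat $v_1,v_2,v_3$.

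*The range $\theta\geq1$.* The function $\beta$ is unimodal with its maximum at $2$. For $1\le k\le5$, $\pi_k$ is unimodal with its maximum at $\ln k<2$. Hence $\Lambda$ is nonincreasing for $\theta\ge2$, and we may restrict to $1\le\theta\le2$. On this interval,

$$
\beta\le0.136,\qquad(\pi_1,\pi_2,\pi_3,\pi_4)\le(0.368,\,0.466,\,0.445,\,0.422). \tag{20}
$$

All entries in the next table are rounded up. The first six columns are the values of (9) for $m=6$. The column $m=5$ substitutes (20) into (9). The last column does the same for the terms $k\le3$, with $(c_k,c_k')$ replaced by the upper bound $(1.19,\,0.81)$.

| | $\theta=1$ | $1.2$ | $1.4$ | $1.6$ | $1.8$ | $2$ | $m=5$ | $m\le4$ |
|---|---|---|---|---|---|---|---|---|
| $v_1$ | 0.80 | 0.92 | 0.96 | 0.97 | 0.94 | 0.88 | 0.99 | 0.90 |
| $v_2$ | 0.64 | 0.80 | 0.89 | 0.93 | 0.93 | 0.90 | 0.93 | 0.86 |
| $v_3$ | 0.18 | 0.49 | 0.74 | 0.89 | 0.95 | 0.97 | 0.85 | 0.74 |

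This settles $m\le5$. For $m=6$ it remains to interpolate between the grid points. On $[1,2]$ we have $\beta''=(\theta-3)e^{-\theta}\ge-2/e$. With $p=e^{-\theta}\le1/e$ and $1\le k\le5$,

$$
\pi_k''=kp(1-p)^{k-3}\big[(1-kp)^2-(k-1)p\big]\ge-k(k-1)p^2(1-p)^{k-3}\ge-1.1.
$$

By (19), $\Lambda$ is the maximum of finitely many smooth functions $L$ of $\theta$. At each of the three points $v_i$, all of them satisfy

$$
L''\ge-\frac2e\sum_{k=0}^5c_kg^k-1.1\,s\sum_{k=1}^5c_k\ge-5.5.
$$

On an interval of length $0.2$, such a function exceeds its larger endpoint value by at most $5.5\,(0.2)^2/8=0.0275$. Thus $\Lambda\le0.97+0.0275<1$. ∎
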